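# Private Information Retrieval from Colluding Uncoded Storage Constrained Databases: When the Placement Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private information retrieval (PIR) from $N$ non-colluding databases (DBs) with uncoded, constrained storage, all solutions of the filling problem of Woolsey, Chen and Ji are equally good: each achieves capacity when its sub-messages are retrieved separately. We ask whether this survives when any $T$ DBs may collude, $2\le T<N$. For every number of messages $K\ge2$, we prove that the capacity equals the full storage $T$-private capacity if and only if every DB can hold a fraction $1-(T-1)T^{K-2}/N^{K-1}$ of the library. Consequently, separate retrieval is strictly suboptimal for homogeneous DBs whose total storage is $t$ libraries, $1<t<N$. We then determine the leading term of the download cost for fixed heterogeneous storage constraints as $K\to\infty$. If $t\ge T+1$, every filling is asymptotically optimal, and the cost tends to $t/(t-T)$ for integer $t$. If $t<T+1$, the cost is linear in $K$, with slope given by a linear program. For homogeneous DBs and integer $t$ with $2\le t\le T\le N-t$, only the coded caching distribution on all $\binom Nt$ storage sets attains the optimal slope. All converses allow non-linear answers.

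## I. Introduction

PIR, introduced by Chor *et al.* [2], lets a user download one of $K$ messages from $N$ DBs without revealing which one. We measure a scheme by its *cost*, the download per desired symbol. The capacity is the reciprocal of the infimum cost. For full storage PIR (FS-PIR), Sun and Jafar found the optimal cost without collusion [3] and when any $T$ DBs may pool their queries [4]. It is $1+T/N+\cdots+(T/N)^{K-1}$.

In storage constrained PIR (SC-PIR), DB$_n$ holds an uncoded fraction $\mu[n]$ of the library. For $T=1$, the capacity was found by Attia *et al.* [5] for homogeneous DBs and by Banawan *et al.* [6] for heterogeneous DBs. It depends only on $t=\sum_n\mu[n]$, and it is below the FS-PIR capacity whenever $t<N$. The scheme of [5] uses the coded caching placement [7], with $\binom Nt$ sub-messages. Woolsey, Chen and Ji [1] showed that any solution of a *filling problem* can replace it, with FS-PIR run separately on each storage set. For integer $t$, their disjoint, cyclic and iterative placements have at most $N$ sub-messages. Zhu *et al.* [8] lowered this count further for homogeneous DBs.

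Thus, without collusion, the way the storage sets overlap is irrelevant. This paper asks whether the choice of filling matters under collusion, and whether separate retrieval remains optimal.

The closest results on collusion concern a prescribed replication of whole messages. Raviv, Tamo and Yaakobi [9] showed that two copies of each message can protect against any coalition that spans no cycle of the storage graph. Jia and Jafar [10] bounded the capacity for many messages, found it for several families of storage patterns, and showed that it tends to zero if the minimum replication is at most $T$. Neither work optimizes over split messages under storage constraints. With *coded* storage, the FS-PIR capacity is known to be reachable with less than full replication [12]. Storage in this paper is always uncoded.

*The contributions, all for $2\le T<N$, are the following.*

1. For every $K\ge2$, we characterize the heterogeneous storage constraints that cause no loss of capacity (Theorem 1). The scheme exploits the overlaps in the cyclic placement of [1]. In contrast with [6], the capacity is not a function of $t$.
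2. For homogeneous DBs and $1<t<N$, we show that separate retrieval misses the capacity for every $K\ge2$ (Corollary 1).
3. We find the optimal cost of every placement within an additive $N$ (Theorem 2). For homogeneous DBs and integer $2\le t\le T\le N-t$, the optimal growth rate in $K$ requires all $\binom Nt$ storage sets (Theorem 3).
4. For $t\ge T+1$ and fixed $N$, we prove that every filling with separate retrieval becomes optimal as $K\to\infty$ (Theorem 4).

Section II gives the model, and Section III treats finite $K$. Sections IV and V treat many messages with $t<T+1$ and $t\ge T+1$, respectively. Sections VI and VII contain a discussion and the conclusion. Two lemmas are proved in the appendices.

*Notation Convention:* We write $[n]=\{1,\dots,n\}$ and $\rho=T/N$. A set in a subscript denotes a tuple, as in $A_{\mathcal T}=(A_n)_{n\in\mathcal T}$, and $A=A_{[N]}$. Distances between distributions are $\ell_1$ distances. Constants in $O(\cdot)$ depend only on $N$ and $K$.

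## II. Problem Formulation

Throughout, $2\le T<N$ and $K\ge2$. The messages $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_q^L$, where $q$ is a power of two. Entropies are in $q$-ary units.

A *placement* splits $W_k$ into sub-messages $W_{k,S}$ of $\alpha_{k,S}L$ symbols, where $\emptyset\ne S\subseteq[N]$ is the set of DBs storing $W_{k,S}$. Different messages may be placed differently. Put $\alpha_S=\frac1K\sum_k\alpha_{k,S}$, and call $S$ a *storage set* if $\alpha_S>0$. The storage constraints are
$$\sum_{S\ni n}\alpha_S\le\mu[n],\qquad n\in[N],\tag{1}$$
where the $\mu[n]\in(0,1]$ are rational and $t=\sum_n\mu[n]\ge1$. In particular, $\sum_S\alpha_S|S|\le t$.

To request $W_\theta$, the user sends queries $Q^{[\theta]}_1,\dots,Q^{[\theta]}_N$ that are independent of the messages. The answer $A_n$ is a fixed function of the query and the contents of DB$_n$. The queries and answers must determine $W_\theta$ with zero error. Privacy means that the law of $Q^{[\theta]}_{\mathcal T}$ does not depend on $\theta$ whenever $|\mathcal T|\le T$.

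The download is $D=\sum_nH(A_n\mid Q_n)$. We denote by $D^*(\boldsymbol\mu)$ the infimum of the cost $D/L$ over $q$, $L$, placements and schemes. Our schemes have answers of fixed length, so the results also hold if the download is measured by $\sum_nH(A_n)$ or by answer length.

Let $H_\theta$ and $I_\theta$ denote entropy and mutual information under request $\theta$, conditioned on all queries. If $Y$ is any set of message symbols, then $H_\theta(A_{\mathcal T}\mid Y)$ is the expectation of a function of $Q^{[\theta]}_{\mathcal T}$. Hence *an information quantity involving only message symbols and at most $T$ answers does not depend on the request*. We omit the subscript from such quantities.

We use two known results.

* With full storage at $s$ DBs, the optimal cost is $c(s)=\sum_{i=0}^{K-1}\min(1,T/s)^i$ [4]. For $s\le T$ this is $K$, the cost of downloading everything.
* For every $\boldsymbol\mu$, some placement satisfying (1), identical for all messages, puts weight $\lceil t\rceil-t$ on sets of size $\lfloor t\rfloor$ and the remaining weight on sets of size $\lceil t\rceil$ [1, Secs. V–VII]. We call any such placement a *filling*.

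*Separate retrieval* is the architecture of [1] with $T$-private components. All messages are placed alike, and an independent FS-PIR scheme is run on each storage set. Its best cost for a given placement is $\sum_S\alpha_Sc(|S|)$.

## III. The Storage Needed for the FS-PIR Capacity

### A. An Example

Let $N=3$, $T=K=2$ and $q=4$. The messages are $(a_1,a_2,a_3)$ and $(b_1,b_2,b_3)$. DB$_n$ stores the symbols with indices $n$ and $n+1$ modulo 3, which is the cyclic placement of [1] with $t=2$. Every storage set is a possible coalition, so separate retrieval has cost 2.

Fix $\gamma\notin\{0,1\}$. To retrieve the first message, the user draws non-zero $\lambda_n,\lambda'_n$ uniformly subject to $\lambda_1\lambda_2\lambda_3=\gamma$ and $\lambda'_1\lambda'_2\lambda'_3=1$. For the second message, the two products are exchanged. The answers are as follows.

| DB$_1$ | DB$_2$ | DB$_3$ |
|---|---|---|
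| $a_1-\lambda_1a_2$ | $a_2-\lambda_2a_3$ | $(a_3-\lambda_3a_1)+(b_3-\lambda_3'b_1)$ |
| $b_1-\lambda_1'b_2$ | $b_2-\lambda_2'b_3$ | |

The three forms in a message are dependent exactly when the product of their coefficients is 1. The user can therefore cancel the undesired form at DB$_3$ and solve for the desired message. Any two DBs see independent uniform non-zero coefficients. The cost is $5/3=c(3)$, as with full storage.

The use of a product around a cycle comes from [9]. The following theorem determines how much storage can be saved in general.

**Theorem 1.** *Let $2\le T<N$ and $K\ge2$. Then $D^*(\boldsymbol\mu)=1+\rho+\cdots+\rho^{K-1}$ if and only if*
$$\mu[n]\ge1-\frac{(T-1)T^{K-2}}{N^{K-1}}\quad\text{for all }n\in[N].\tag{2}$$

For instance, when $T=K=2$, the constraints $[\frac23,\frac23,\frac23]$ and $[1,\frac12,\frac12]$ have the same $t$ but different capacities.

### B. General Scheme

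We keep the pattern of sums from [4] and change the coefficients. As in the MDS coded scheme of [11], the undesired coefficients satisfy dependencies that are hidden from coalitions.

#### 1) Storage Placement Scheme

Let $L=N^K$ and $g=NT^{K-2}$, so that $gN\le L$. In each message, select $g$ disjoint *segments* of $N$ symbols. Symbol $j$ of a segment is stored everywhere except at DBs $j+1,\dots,j+T-1$ modulo $N$. This is the cyclic placement of [1] with $N-T+1$ copies. Symbols outside the segments are stored everywhere.

DB$_n$ misses a set $B_n$ of $(T-1)g$ positions, so its load equals the right side of (2). Let $E_n\subseteq\mathbb F_q^L$ be the space of row vectors vanishing on $B_n$.

#### 2) PIR Scheme

For each non-empty $J\subseteq[K]$, every DB has
$$r_J=(N-T)^{|J|-1}T^{K-|J|}$$
*slots of type $J$*. In such a slot, DB$_n$ receives vectors $v_k\in E_n$, $k\in J$, and returns $\sum_{k\in J}v_kW_k$. Each message occurs in $N^{K-1}$ slots per DB. The total number of slots is $N(N^K-T^K)/(N-T)=c(N)L$.

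Fix the request $\theta$ and a non-empty $I\subseteq[K]\setminus\{\theta\}$. Each DB has
$$b_I=r_I+r_{I\cup\{\theta\}}=N(N-T)^{|I|-1}T^{K-1-|I|}$$
slots of type $I$ or $I\cup\{\theta\}$, and $r_I=\rho b_I$. The user privately groups these slots into $b_I$ *blocks*, called $I$-blocks. A block has one slot at every DB, and exactly $T$ of its slots have type $I$. Such a grouping is obtained by using each cyclic interval of $T$ DBs $b_I/N$ times. Note that $b_{\{k\}}=g$.

The coefficients for the $\{k\}$-blocks come from the following lemma, proved in Appendix A.

**Lemma 1.** *Let $q\ge N$ and let $\mathcal T_1,\dots,\mathcal T_g$ be $T$-subsets of $[N]$. There is a rational distribution on tuples $(M_1,\dots,M_N)$, where $M_n$ is a matrix with $g$ rows in $E_n$, with the following properties. Here $\mathcal Y$ is the span of all rows of all $M_n$.*

*(a) The $i$-th rows of $M_n$, for $i\in[g]$ and $n\in\mathcal T_i$, span $\mathcal Y$.*

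*(b) $\mathcal Y+E_n=\mathbb F_q^L$ for all $n$.*

*(c) If $|\mathcal T|=T$, the law of $M_{\mathcal T}$ is within $O(1/q)$ of uniform on $\prod_{n\in\mathcal T}E_n^g$.*

Fix distinct $x_1,\dots,x_N\in\mathbb F_q$. Using fresh randomness at every step, the user chooses the coefficients as follows.

* Every coefficient vector of $W_\theta$ at DB$_n$ is uniform on $E_n$.
* For $k\ne\theta$, apply Lemma 1, with $\mathcal T_i$ the set of DBs at which the $i$-th $\{k\}$-block has type $\{k\}$. In that block, the coefficient of $W_k$ at DB$_n$ is row $i$ of $M_n$. Call the resulting span $\mathcal Y_k$.
* For each $I$-block with $|I|\ge2$ and each $k\in I$, draw a uniform polynomial $u_k(x)$ of degree less than $T$ with coefficients in $\mathbb F_q^L$. The coefficient of $W_k$ at DB$_n$ is uniform on $(u_k(x_n)+\mathcal Y_k)\cap E_n$. This set is non-empty by (b).

*Decoding:* By (a), the slots of type $\{k\}$ reveal $yW_k$ for all $y\in\mathcal Y_k$. This gives all interference in the $\{k\}$-blocks. In an $I$-block with $|I|\ge2$, the interference at DB$_n$ is then a known quantity plus $p(x_n)$, where $p(x)=\sum_{k\in I}u_k(x)W_k$. The $T$ slots of type $I$ determine $p$. Hence all interference can be removed, leaving $L$ linear forms in $W_\theta$.

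The determinant of these forms is a non-zero polynomial in their coefficients. To see this, let DB$_n$ read symbol $n$ of every segment and an equal share of the fully replicated symbols. By the Schwartz–Zippel lemma, the queries permit decoding with probability $1-O(1/q)$.

*Privacy:* Fix $T$ DBs. Their values $u_k(x_n)$ are independent and uniform, and the map $E_n\to\mathbb F_q^L/\mathcal Y_k$ is onto by (b). Thus, given all matrices from the second step, their coefficients from the third step are independent and uniform on the spaces $E_n$. By (c), their joint query is within $O(1/q)$ of uniform for every $\theta$.

#### 3) Achievable Rate

It remains to remove the small leakage and the small failure probability. The next lemma, proved in Appendix B, does both.

**Lemma 2.** *Fix a placement, finite query sets $\Omega_n$, and answer maps of fixed lengths $\ell_n$. Let $P_1,\dots,P_K$ and $U$ be rational distributions on $\prod_n\Omega_n$, and let $\delta<1$. Suppose that, for every $\theta$:*

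* *with $P_\theta$-probability at least $1-\delta$, the query tuple is one whose answers always determine $W_\theta$;*
* *each marginal of $P_\theta$ on $T$ DBs is within $\delta$ of that of $U$.*

*Then there is a zero-error, exactly private scheme with the same fractions $\alpha_{k,S}$ and cost at most*
$$\frac{1+K3^N\delta}{1-\delta}\cdot\frac{\sum_n\ell_n}{L}.$$

Take $U$ uniform and $\delta=O(1/q)$, and let $q\to\infty$. This gives $D^*(\boldsymbol\mu)\le c(N)$ under (2). The reverse inequality holds even with full storage.

### C. Converse

Consider any scheme of cost $c(N)+\varepsilon$. Write $a\lesssim b$ if $a\le b+O(\varepsilon)L$, and $a\approx b$ if also $b\lesssim a$. We first record what near equality in the converse of [4] implies. Exact versions of such conditions were used for linear FS-PIR in [13].

**Lemma 3.** *Let $J\subseteq[K]$.*

*(a) If $\theta\in J$ and $|\mathcal T|=T$, then $H_\theta(A\mid A_{\mathcal T},W_J)\approx0$.*

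*(b) If $\theta\notin J$, then $H_\theta(A_{\mathcal C}\mid W_J)\approx\sum_{n\in\mathcal C}H(A_n\mid W_J)$ for all $\mathcal C\subseteq[N]$. For $|\mathcal C|\le T$, this holds for all $J$ and $\theta$.*

*(c) If $J\ne\emptyset$, then $H(A_n\mid W_J)\approx\frac LN\sum_{0\le i<K-|J|}\rho^i$ for all $n$.*

*Proof:* Order the messages arbitrarily as $\theta_1,\dots,\theta_K$, and put $J_i=\{\theta_1,\dots,\theta_i\}$. Let
$$\xi_i=H_{\theta_{i+1}}(A\mid W_{J_i}),\qquad y_i=H_{\theta_i}(A\mid W_{J_i}),$$
and let $z_i$ be the average of $H(A_{\mathcal T}\mid W_{J_i})$ over $|\mathcal T|=T$. Decodability gives $\xi_{i-1}=L+y_i$ and $\xi_{K-1}=L$. Therefore
$$\varepsilon L=(D-\xi_0)+\sum_{i=1}^{K-1}\rho^{i-1}\big[(y_i-z_i)+(z_i-\rho\xi_i)\big].\tag{3}$$

Clearly $D\ge\xi_0$ and $y_i\ge z_i$. For fixed $i\ge1$, let $h_j$ be the average of $H_{\theta_{i+1}}(A_{\mathcal C}\mid W_{J_i})$ over $|\mathcal C|=j$. By submodularity, $\delta_j=h_j-h_{j-1}$ is non-increasing. Hence
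$$z_i-\rho\xi_i=h_T-\rho h_N=\frac1N\sum_{j\le T<j'}(\delta_j-\delta_{j'})\ge\frac{\delta_1-\delta_N}{N}\ge\frac{Nh_1-h_N}{N^2}\ge0.\tag{4}$$
So every difference in (3) is non-negative and $\approx0$.

Now $y_1-z_1$ is the average of $H_{\theta_1}(A\mid A_{\mathcal T},W_{\theta_1})$. This proves (a), since further conditioning lowers entropy.

For $\mathcal C=[N]$, part (b) follows from $D\approx\xi_0$ if $J=\emptyset$, and from (4) otherwise. Subadditivity extends it to all $\mathcal C$. For $|\mathcal C|\le T$ the request is irrelevant, and for $J=[K]$ both sides vanish.

Part (c) is trivial for $J=[K]$. Otherwise, fix $\theta\in J$. Parts (a) and (b) give $\sum_{n\in\mathcal T}H(A_n\mid W_J)\approx H_\theta(A\mid W_J)$ for every $T$-set $\mathcal T$. Since $T<N$, the $N$ entropies $H(A_n\mid W_J)$ are approximately equal. By (b), their sum is $\approx\xi_{|J|}$ for an ordering that starts with $J$. The recursion $\xi_{i-1}\approx L+\rho\xi_i$ gives the stated value. ∎

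Fix a DB $m$ and a message $k$. Let $Y$ be the symbols of $W_k$ stored at DB$_m$, and let $\mathcal U$ be a set of $T-1$ other DBs.

**Lemma 4.** *For every non-empty $J\subseteq[K]\setminus\{k\}$ and every $n$,*
$$I(W_k;A_n\mid A_{\mathcal U},Y,W_J)\approx0 .$$

*Proof:* At most $T$ answers occur, so we may evaluate this quantity under a request in $J$. By Lemma 3(a) with $\mathcal T=\mathcal U\cup\{m\}$, it is
$$\lesssim I(W_k;A_m\mid A_{\mathcal U},Y,W_J)\le H(A_m\mid Y,W_J)-H(A_m\mid A_{\mathcal U},W_k,W_J).$$
The answer $A_m$ depends on $W_k$ only through $Y$, so $H(A_m\mid Y,W_J)=H(A_m\mid W_k,W_J)$. The right side is therefore $I(A_m;A_{\mathcal U}\mid W_k,W_J)$, which is $\approx0$ by Lemma 3(b). ∎

For non-empty $J\subseteq[K]\setminus\{k\}$, define
$$\beta(J)=I(W_k;A_{\mathcal U}\mid Y,W_J).$$
We bound $\beta$ on a singleton, show that it hardly increases with $J$, and evaluate it on the largest $J$.

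*Step 1.* For $j\ne k$, Lemma 3(b) and (c) give
$$\beta(\{j\})\le\sum_{n\in\mathcal U}H(A_n\mid W_j)-H(A_{\mathcal U}\mid W_j,W_k)\approx(T-1)\rho^{K-2}\frac LN .$$

*Step 2.* Let $\theta\notin J\cup\{k\}$. Under request $\theta$ the answers determine $W_\theta$, so
$$\beta(J\cup\{\theta\})\le I_\theta(W_k;A,W_\theta\mid Y,W_J)=\beta(J)+I_\theta(W_k;A\mid A_{\mathcal U},Y,W_J).$$
By Lemma 3(b),
$$H_\theta(A\mid A_{\mathcal U},W_k,W_J)\approx\sum_{n\notin\mathcal U}H(A_n\mid W_k,W_J)\ge\sum_{n\notin\mathcal U}H(A_n\mid A_{\mathcal U},W_k,W_J).$$
Combining this with subadditivity of $H_\theta(A\mid A_{\mathcal U},Y,W_J)$ and with Lemma 4 gives
$$I_\theta(W_k;A\mid A_{\mathcal U},Y,W_J)\lesssim\sum_{n\notin\mathcal U}I(W_k;A_n\mid A_{\mathcal U},Y,W_J)\approx0 .$$
Hence $\beta(J\cup\{\theta\})\lesssim\beta(J)$.

*Step 3.* Let $J=[K]\setminus\{k\}$. Given $W_J$ and the queries, the answers are functions of $W_k$. Lemma 4 thus says that $H(A_n\mid A_{\mathcal U},Y,W_J)\approx0$ for all $n$. Under request $k$ the answers determine $W_k$, so $H(W_k\mid A_{\mathcal U},Y,W_J)\approx0$. That is, $\beta(J)\approx H(W_k\mid Y)$.

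The three steps show that DB$_m$ misses at most $(T-1)\rho^{K-2}L/N+O(\varepsilon)L$ symbols of $W_k$. Averaging over $k$,
$$1-\mu[m]\le\frac{(T-1)\rho^{K-2}}{N}+O(\varepsilon).$$
If $D^*(\boldsymbol\mu)=c(N)$, then $\varepsilon$ can be arbitrarily small and (2) follows. This proves Theorem 1. ∎

### D. Comparison with Separate Retrieval

**Corollary 1.** *Let $\mu[n]=t/N$ for all $n$, where $1<t<N$. For all $2\le T<N$ and $K\ge2$, $D^*(\boldsymbol\mu)$ is strictly below the least cost of separate retrieval over all placements.*

*Proof:* Let $\hat c$ be the lower convex envelope of the points $(s,c(s))$, $s\in[N]$. Its unique minimum is at $N$, so it decreases strictly from $\hat c(1)=K$. Separate retrieval costs at least $\hat c(t)$.

Put $\sigma=(T-1)\rho^{K-2}$ and $w=1-\hat c(t)/K>0$. Choose a rational $t'$ with $t<t'\le\min(N,t+\sigma w)$. Write $\hat c(t')=\sum_sw_sc(s)$ for a rational distribution $(w_s)$ of mean $t'$. Since $c(s)=K$ for $s\le T$, we have $\sum_{s>T}w_s\ge w$.

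Assign a fraction $w_s/N$ of every message to each of the $N$ cyclic shifts of $[s]$. For $s\le T$, download that part of every message. For $s>T$, apply Theorem 1 on those $s$ DBs, which approaches cost $c(s)$ with total storage at most $s-\sigma$. All DBs are equally loaded, and their total storage is at most $t'-\sigma w\le t$. Thus $D^*(\boldsymbol\mu)\le\hat c(t')<\hat c(t)$. ∎

## IV. Many Messages when $t<T+1$

### A. An Example

Let $N=6$ and $t=T=2$, with homogeneous storage. Three disjoint pairs, the six cyclic pairs, and all fifteen pairs each give a filling. Without collusion, all three have the same cost. With collusion, the results below show that their optimal costs are $K$, $K/2$ and $K/5$, respectively, up to an additive term of at most 6.

### B. The Cost of an Arbitrary Placement

Define
$$\lambda(\boldsymbol\alpha)=\min\Big\{\sum_nd_n:\ d_n\ge0,\ \ \sum_{n\in\mathcal T}d_n\ge\sum_{S\subseteq\mathcal T}\alpha_S\ \text{ for all }|\mathcal T|\le T\Big\}.\tag{5}$$

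**Theorem 2.** *For every $K\ge2$ and every placement, the infimum cost lies between $K\lambda(\boldsymbol\alpha)$ and $K\lambda(\boldsymbol\alpha)+N$.*

The lower bound extends [9, Lemma 8]. The scheme starts from the additive sharing of [9, Sec. IV-A], which requires more than $T$ copies of each symbol, and adds a mask that removes this requirement.

*Proof:* Call a symbol *internal* to $\mathcal T$ if its storage set lies in $\mathcal T$. There are $KL\sum_{S\subseteq\mathcal T}\alpha_S$ such symbols.

Let $|\mathcal T|\le T$, and let $\bar X$ be the non-internal symbols. Given the queries, they determine every answer outside $\mathcal T$. So $H(W_k\mid A_{\mathcal T},\bar X)=0$ under request $k$, and hence under every request. This holds for all $k$, and therefore
$$\sum_{n\in\mathcal T}H(A_n\mid Q_n)\ge KL\sum_{S\subseteq\mathcal T}\alpha_S .\tag{6}$$
This proves the lower bound.

For the upper bound, take a rational optimum of (5), and scale $L$ so that every $KLd_n$ is an integer. Let $W\in\mathbb F_q^{KL}$ be the library. We need matrices $G_n$ with $KLd_n$ rows, supported on the symbols stored at DB$_n$. Their stack $G$ must have the property that, for each $|\mathcal T|\le T$, the columns internal to $\mathcal T$ are independent.

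Take any set of columns internal to $\mathcal T$, and let $\mathcal T'\subseteq\mathcal T$ be the union of their storage sets. By (5), there are at most $KL\sum_{n\in\mathcal T'}d_n$ of them, which is the number of rows in which they may be non-zero. By Hall's theorem, some maximal minor of the columns internal to $\mathcal T$ is a non-zero polynomial in the entries of $G$. For large $q$, one choice of entries makes these minors non-zero for all $\mathcal T$ at once.

Let $\Sigma_\theta$ be the matrix with $\Sigma_\theta W=W_\theta$. The user draws a uniform matrix $R$ with $L$ rows. Each column of $\Sigma_\theta-RG$ is then split, independently, into uniform additive shares, one for each DB storing that symbol. DB$_n$ receives its matrix of shares $X_n$ and returns $G_nW$ and $X_nW$. The user computes
$$\sum_nX_nW+R(GW)=W_\theta .$$
The cost is at most $K\lambda(\boldsymbol\alpha)+N$.

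For a coalition $\mathcal T$, the internal columns of $RG$ are jointly uniform, and so are all shares of the internal columns. In every other column the coalition misses a share, so the shares it sees are uniform and independent of the rest of its view. Its whole view is therefore uniform for every $\theta$. ∎

Minimizing $\lambda$ subject to (1) is again a linear program. By Theorem 2, its value is $\lim_{K\to\infty}D^*(\boldsymbol\mu)/K$. Since $\lambda(\boldsymbol\alpha)=0$ exactly when all storage sets have size greater than $T$, the existence of fillings shows that this limit is positive exactly when $t<T+1$.

### C. The Optimal Homogeneous Placement

**Theorem 3.** *Let $\mu[n]=t/N$ for all $n$, where $t$ is an integer and $2\le t\le T<N$.*

*(a) The minimum of $\lambda(\boldsymbol\alpha)$ subject to (1) is $\binom{T-1}{t-1}\big/\binom{N-1}{t-1}$. It is attained by the uniform distribution on the $t$-subsets of $[N]$.*

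*(b) If $N\ge T+t$, this is the only minimizer.*

*(c) A filling with $F$ storage sets has $\lambda(\boldsymbol\alpha)\ge N/(tF)$. Equality holds if $T=t$ and the sets have equal weights.*

*Proof:* (a) A uniform $T$-set contains a given $s$-set with probability $p(s)=\binom{N-s}{N-T}/\binom NT$. The differences
$$p(s)-p(s+1)=\binom{N-s-1}{N-T-1}\Big/\binom NT$$
are non-negative and non-increasing, so $p$ is non-increasing and convex. Averaging the constraints of (5) over $|\mathcal T|=T$ gives
$$\frac TN\sum_nd_n\ge\sum_S\alpha_Sp(|S|)\ge p(t).\tag{7}$$
The number $Np(t)/T$ is the claimed minimum. For the uniform distribution on $t$-sets, $d_n=p(t)/T$ is feasible because $\binom jt/j$ is non-decreasing in $j$.

(b) Here $N-T\ge2$, so $p(t-1)-p(t)>p(t)-p(t+1)>0$. Hence some decreasing affine function lies below $p$ and touches it only at $t$. Equality in (7) thus forces all storage sets to have size $t$, and so every DB is full. It also forces every constraint with $|\mathcal T|=T$ to be tight. Writing $d(S)=\sum_{n\in S}d_n$, this says
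$$\sum_{S\subseteq\mathcal T,\ |S|=t}\Big(\alpha_S-d(S)\Big/\binom{T-1}{t-1}\Big)=0\quad\text{for all }|\mathcal T|=T.$$
The inclusion matrix of $t$-sets versus $T$-sets has real rank $\binom Nt$ when $t\le T\le N-t$ [15]. Therefore $\alpha_S=d(S)/\binom{T-1}{t-1}$. Since the DBs have equal loads,
$$\sum_{S\ni n,\ |S|=t}d(S)=\binom{N-2}{t-1}d_n+\binom{N-2}{t-2}\sum_md_m$$
does not depend on $n$. Thus $d_n$ is constant, and so is $\alpha_S$.

(c) Multiply the constraint $d(S)\ge\alpha_S$ by $\alpha_S$ and sum over the storage sets. This gives $\frac tN\sum_nd_n\ge\sum_S\alpha_S^2\ge1/F$. In the stated equality case, $d_n=1/(tF)$ is feasible. ∎

## V. Many Messages when $t\ge T+1$

Let $\varphi$ be the piecewise linear function on $[T+1,\infty)$ with $\varphi(s)=s/(s-T)$ at the integers. It is decreasing and convex.

**Theorem 4.** *If $t\ge T+1$, then*
$$\frac{\varphi(t)}{1+N^22^{N+1}/K}\le D^*(\boldsymbol\mu)\le\varphi(t).$$
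*Every filling with separate retrieval has cost at most $\varphi(t)$.*

*Proof:* The upper bound holds because $c(s)\le s/(s-T)$ for $s>T$. For the lower bound we average over sets of DBs of increasing size, as [5] does for $T=1$, but we condition on their answers instead of their contents. Put $\eta=2^ND/K$.

Fix a proper subset $\mathcal C$ of $[N]$. Let $W'_\theta$ consist of the $W_{\theta,S}$ with $|S\cap\mathcal C|<T$, and let $W''_\theta$ be the rest of $W_\theta$. We claim that, for $\mathcal C'=\mathcal C$ and for every $\mathcal C'=\mathcal C\cup\{n\}$,
$$\frac1K\sum_\theta I_\theta(W'_\theta;A_{\mathcal C'}\mid W''_\theta)\le\eta.\tag{8}$$

Let $V_S$ consist of all symbols, of all messages, whose storage set is not $S$. Given the queries, $V_S$ determines the answers outside $S$. By the chain rule and the independence of the symbols,
$$I_\theta(W'_\theta;A_{\mathcal C'}\mid W''_\theta)\le\sum_{S:\,|S\cap\mathcal C|<T}I(W_{\theta,S};A_{S\cap\mathcal C'}\mid V_S).$$
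Each term on the right involves at most $T$ answers, so all terms may be evaluated under one request. For fixed $S$, their sum over $\theta$ is at most $H(A_{S\cap\mathcal C'})\le D$, because the $W_{\theta,S}$ are independent. This proves (8).

Next, subadditivity and decodability give
$$\sum_{n\notin\mathcal C}H_\theta(A_n\mid A_{\mathcal C},W''_\theta)\ge H_\theta(W'_\theta\mid A_{\mathcal C},W''_\theta)+H_\theta(A\mid A_{\mathcal C},W_\theta).\tag{9}$$
Let $f_j$ be the average of $H_\theta(A_{\mathcal C}\mid W_\theta)$ over $\theta$ and $|\mathcal C|=j$. Let $e_j=\sum_S\alpha_S\Pr(|S\cap\mathcal C|<T)$ for a uniform $j$-set $\mathcal C$.

Average (9) over $\theta$ and $|\mathcal C|=j$. By (8), replacing $W_\theta''$ by $W_\theta$ in a term on the left changes its average by at most $\eta$. Also by (8), the first term on the right averages to at least $Le_j-\eta$. Hence
$$(N-j)(f_{j+1}-f_j)\ge f_N-f_j+Le_j-(N+1)\eta .$$
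In terms of $u_j=(f_N-f_j)/(N-j)\ge0$, this reads
$$u_j-u_{j+1}\ge\frac{Le_j-(N+1)\eta}{(N-j)(N-j-1)},\qquad0\le j\le N-2 .$$
Decodability gives $D\ge L+f_N=L+Nu_0$. Summing over $j$,
$$\frac DL\ge1+\sum_{j=0}^{N-2}\frac{Ne_j}{(N-j)(N-j-1)}-\frac{N^2\eta}{L}.\tag{10}$$

To evaluate the sum, take $\mathcal C$ to be the first $j$ DBs in a random order. For $|S|=s>T$, let $\tau\le N-1$ be the position of the $T$-th element of $S$. Then $|S\cap\mathcal C|<T$ exactly when $j<\tau$. Writing $1=\sum_S\alpha_S$ and telescoping, the coefficient of $\alpha_S$ in (10) is
$$\mathbb E\frac N{N-\tau}=\frac{N}{\binom Ns}\sum_{i<N}\frac{\binom{i-1}{T-1}\binom{N-i}{s-T}}{N-i}=\frac{N\binom{N-1}{s-1}}{(s-T)\binom Ns}=\frac s{s-T}.$$
Sets of size at most $T$ have non-negative coefficients. By (6), each has $\alpha_S\le D/(KL)$, so their total weight is at most $\eta/L$.

Let $\ell$ be the affine function that agrees with $\varphi$ at $\lfloor t\rfloor$ and $\lfloor t\rfloor+1$. It is decreasing, lies below $\varphi$, and satisfies $\ell(t)=\varphi(t)$. Its slope is at least $-T/2$, so $\ell(1)\le T+1+T^2/2\le N^2$. Thus (10) gives
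$$\frac DL\ge\sum_S\alpha_S\ell(|S|)-\frac{2N^2\eta}L\ge\varphi(t)-\frac{N^22^{N+1}}K\cdot\frac DL,$$
which is the lower bound. ∎

## VI. Discussion

A main conclusion of [1] is that SC-PIR needs neither the coded caching placement nor overlapping storage sets. Theorem 4 extends this conclusion to colluding DBs when $t\ge T+1$ and $K\to\infty$.

For integer $2\le t\le T$ the situation is reversed. By Theorem 3(c), a homogeneous filling with at most $N$ sub-messages forces the user to download at least a fraction $1/t$ of the library. For large $K$, the coded caching placement needs only a fraction close to $\binom{T-1}{t-1}/\binom{N-1}{t-1}$. If $N\ge T+t$ and all messages are placed alike, as in [1], this fraction requires $\binom Nt$ sub-messages per message.

Two questions remain. First, we have not found the exact capacity for finite $K$ when (2) fails. For $K=2$, homogeneous DBs and integer $2\le t\le N-T+1$, applying Theorem 1 on the cyclic intervals of $t+T-1$ DBs gives
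$$D^*(\boldsymbol\mu)\le1+\frac{T}{t+T-1}.$$
This is tight at $t=N-T+1$, and we do not know whether it is tight for smaller $t$.

Second, the general scheme of Theorem 1 reaches capacity only as a limit, and Lemma 2 uses very long messages. The example of Section III-A shows that short messages sometimes suffice for exact equality.

## VII. Conclusion

With uncoded storage and $2\le T<N$, each DB can discard a fraction $(T-1)T^{K-2}/N^{K-1}$ of the library, and no more, without reducing the capacity. For fixed $N$ and many messages, the role of the placement changes at $t=T+1$. From that point on, all fillings are asymptotically optimal. Below it, the download is proportional to the library, and the placement determines the proportion through the linear program (5).

## Appendix A: Proof of Lemma 1

Let $\mathcal G$ be the set of tuples $(M_1,\dots,M_N)\in\prod_nE_n^g$ such that $\dim\mathcal Y=Tg$, properties (a) and (b) hold, and any $T$ of the matrices together have rank $Tg$. Property (b) says that the columns $B_n$ of the stacked matrix are independent. We show that the uniform distribution on $\mathcal G$ satisfies (c).

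*The set $\mathcal G$ is non-empty.* Take distinct $x_1,\dots,x_N\in\mathbb F_q$, read indices modulo $N$, and define the $N\times N$ matrix
$$\Gamma(n,j)=\prod_{i=1}^{T-1}(x_n-x_{j+i}).$$
Reed–Solomon matrices with prescribed zeros are also used in [10]. The entry $\Gamma(n,j)$ vanishes exactly when DB$_n$ misses symbol $j$ of a segment.

Any $T$ cyclically consecutive columns of $\Gamma$, restricted to the rows with the same indices, form an invertible triangular matrix. Also, $\Gamma$ is the product of an $N\times T$ Vandermonde matrix and a $T\times N$ matrix. Hence $\Gamma$ has rank $T$, and any $T$ of its rows are independent. The $T-1$ columns missed by a DB are consecutive, so they too are independent.

Let row $i$ of $M_n$ equal row $n$ of $\Gamma$ on segment $i$ and zero elsewhere. This tuple lies in $\mathcal G$.

*Few extensions.* On $\mathcal G$, the matrices $M_{\mathcal T}$ determine $\mathcal Y$ whenever $|\mathcal T|=T$. By (b), $\dim(\mathcal Y\cap E_n)=Tg-|B_n|=g$, so the rows of $M_n$ form a basis of $\mathcal Y\cap E_n$. Each value of $M_{\mathcal T}$ therefore has at most $q^{(N-T)g^2}$ extensions in $\mathcal G$.

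*The size of $\mathcal G$.* Let $M'$ be the stack of $M_2,\dots,M_T$, and let $[B_n]$ denote restriction to the columns $B_n$. On $\mathcal G$, the square matrix $M'[B_n]$ is invertible for $n>T$. Indeed, a combination of the rows of $M'$ that vanishes on $B_n$ lies in the row space of $M_n$, while the rows of $M_2,\dots,M_T,M_n$ are independent. Consequently
$$M_n=R_n\big(M_1-M_1[B_n]\,M'[B_n]^{-1}M'\big),\qquad n>T,\tag{11}$$
for unique $g\times g$ matrices $R_n$.

Conversely, regard the free entries of $M_1,\dots,M_T$ and $R_{T+1},\dots,R_N$ as parameters. There are $Tge+(N-T)g^2$ of them, where $e=\dim E_n$. Whenever the inverses exist, (11) defines a tuple in $\prod_nE_n^g$ with $\dim\mathcal Y\le Tg$.

Choose minors that certify the rank conditions of $\mathcal G$ for the explicit tuple above. They are rational functions of the parameters. Multiply their numerators together with the determinants $\det M'[B_n]$. The result is a polynomial of degree $O(1)$ that is non-zero at the explicit tuple, and every point where it is non-zero gives a member of $\mathcal G$. By the Schwartz–Zippel lemma,
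$$|\mathcal G|\ge(1-O(1/q))\,q^{Tge+(N-T)g^2}.$$
For large $q$, each value of $M_{\mathcal T}$ thus has probability at most $(1+O(1/q))q^{-Tge}$. The uniform probability is $q^{-Tge}$, so (c) follows. ∎

## Appendix B: Proof of Lemma 2

*Exact privacy.* We correct the marginals by a small perturbation, in the spirit of the passage from almost to exact $k$-wise independence [14].

Fix a point of $\prod_n\Omega_n$. For $R\subseteq[N]$, let $\pi_R$ act on signed measures by resetting the coordinates outside $R$ to those of this point. Then $\pi_R\pi_{R'}=\pi_{R\cap R'}$. Define
$$\Delta_R=\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}\pi_{R'},\qquad\Pi=\sum_{|R|\le T}\Delta_R .$$
The product $\pi_{\mathcal T}\Delta_R$ equals $\Delta_R$ if $R\subseteq\mathcal T$ and vanishes otherwise. Since $\sum_{R\subseteq\mathcal T}\Delta_R=\pi_{\mathcal T}$, we get $\pi_{\mathcal T}\Pi=\pi_{\mathcal T}$ for $|\mathcal T|\le T$.

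Hence $\nu_\theta=\Pi(P_\theta-U)$ has the same marginals on $T$ DBs as $P_\theta-U$, and $\|\nu_\theta\|_1\le3^N\delta$. Split it into positive and negative parts, $\nu_\theta=\nu^+_\theta-\nu^-_\theta$. The non-negative measure
$$P_\theta+\nu_\theta^-+\sum_{k\ne\theta}\nu_k^+$$
has the same marginals on $T$ DBs as $U+\sum_k\nu_k^+$, which does not depend on $\theta$. Its mass is at most $1+K3^N\delta$. Normalize it to a rational distribution $P'_\theta$. The distributions $P'_\theta$ are exactly private, and they permit decoding with probability at least $\kappa=(1-\delta)/(1+K3^N\delta)$.

*Zero error.* Let $M$ be a common denominator of all the $P'_\theta$, and put $M_0=\lceil\kappa M\rceil$. For request $\theta$, list each query tuple $\omega$ exactly $MP'_\theta(\omega)$ times, and permute the list uniformly at random. DB$_n$ receives the sequence of $n$-th coordinates. A coalition sees a uniform ordering of a multiset that does not depend on $\theta$, so privacy remains exact. At least $M_0$ tuples of the list permit decoding.

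Choose $a$ with $q^a\ge M$. Replace every message symbol by $M_0$ elements of $\mathbb F_{q^a}$, stored uncoded at the same DBs. When answering, a DB encodes each such group with an $[M,M_0]$ Reed–Solomon code. It applies its $i$-th query to the $i$-th coordinates of these codewords, separately for each of their $a$ components over $\mathbb F_q$.

The user obtains at least $M_0$ coordinates of every codeword of $W_\theta$, and so always decodes. The cost is at most $(M/M_0)\sum_n\ell_n/L\le\kappa^{-1}\sum_n\ell_n/L$. ∎

## References

[1] N. Woolsey, R.-R. Chen, and M. Ji, "Private information retrieval from heterogeneous uncoded storage constrained databases with reduced sub-messages," arXiv:1904.02131, 2019.

[2] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *J. ACM*, 1998.

[3] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, 2017.

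[4] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," *IEEE Trans. Inf. Theory*, 2018.

[5] M. A. Attia, D. Kumar, and R. Tandon, "The capacity of private information retrieval from uncoded storage constrained databases," arXiv:1805.04104, 2018.

[6] K. Banawan, B. Arasli, Y.-P. Wei, and S. Ulukus, "The capacity of private information retrieval from heterogeneous uncoded caching databases," arXiv:1902.09512, 2019.

[7] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[8] J. Zhu, Q. Yan, X. Tang, and Y. Miao, "Capacity-achieving private information retrieval schemes from uncoded storage constrained servers with low sub-packetization," arXiv:2102.08058, 2021.

[9] N. Raviv, I. Tamo, and E. Yaakobi, "Private information retrieval in graph based replication systems," arXiv:1812.01566, 2018.

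[10] Z. Jia and S. A. Jafar, "On the asymptotic capacity of X-secure T-private information retrieval with graph based replicated storage," arXiv:1904.05906, 2019.

[11] H. Sun and S. A. Jafar, "Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.," *IEEE Trans. Inf. Theory*, 2018.

[12] H. Sun and S. A. Jafar, "Multiround private information retrieval: Capacity and storage overhead," *IEEE Trans. Inf. Theory*, 2018.

[13] Z. Zhang and J. Xu, "The optimal sub-packetization of linear capacity-achieving PIR schemes with colluding servers," *IEEE Trans. Inf. Theory*, 2019.

[14] N. Alon, O. Goldreich, and Y. Mansour, "Almost k-wise independence versus k-wise independence," *Inf. Process. Lett.*, 2003.

[15] D. H. Gottlieb, "A certain class of incidence matrices," *Proc. Amer. Math. Soc.*, 1966.
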